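# How many values does a discretized attribute need? Sharp bounds for naïve Bayes models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how finely attributes must be discretized for the Bayes error to grow by at most $\varepsilon$. We assume that the $n\ge2$ attributes are independent given the class, that their distributions are known, and that the number $m$ of classes is fixed. For small $\varepsilon$, and blocks that need not be intervals, the worst-case number of values per attribute is

$$\Theta\!\left(\varepsilon^{-(m-1)/2}\log n+\varepsilon^{-\lceil m/2\rceil/2}(\log n)^{\lfloor m/2\rfloor}\right).$$

The upper bound is attained by treating one attribute at a time, while the lower bound allows joint optimization. If the likelihood ratios have boundedly many monotone pieces, the worst-case number of intervals is $\Theta(\varepsilon^{-1/2}\log n)$. On a three-class model of this kind, minimizing a generalized entropy of any order $\beta\in[1,2]$ leaves a constant excess error unless $\Omega(n^{1/3})$ cutpoints are allowed.

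*Keywords:* Supervised discretization; Naïve Bayes classifiers; Generalized entropy; Quantization; Concentration function

## 1. Introduction

Discretization replaces the values of an attribute by the blocks of a finite partition. Familiar methods use intervals of equal width [1], minimize class entropy [2], or tie the number of intervals to the sample size [3]. Butterworth, Simovici, Santos and Ohno-Machado [4], extending [5], add cutpoints greedily so as to approach the class partition in a metric derived from Daróczy's $\beta$-entropy [6]. They argue that their method suits naïve Bayes classifiers because it handles each attribute separately. They apply it to four-class gene expression data with two cutpoints per selected gene, and leave open how $\beta$ should be chosen.

Their argument raises three questions. How many values must each attribute keep for the *combined* classifier to remain accurate? Can this number be reached by treating the attributes separately? Does some choice of $\beta$ reach it? We answer these questions in the worst case, for known distributions.

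A *naïve Bayes model* consists of a class attribute $A\in\{1,\dots,m\}$ with prior probabilities $w_y$, and attributes $B=(B_1,\dots,B_n)$ that are independent given $A$. Throughout, $m,n\ge2$ and

$$\Lambda=\lceil\log_2 n\rceil .$$

The letters $c,C$ denote positive constants that depend only on $m$ and may change between occurrences.

A *discretization* assigns a finite measurable partition $\pi_i$ to the domain of each $B_i$. Let $\hat B_i$ be the block containing $B_i$. The discretized attributes are again independent given $A$, so naïve Bayes is the optimal classifier both before and after discretization. Writing $\mathrm{err}$ for its error probability and $H$ for Shannon entropy in natural units, we consider the losses

$$\mathcal E=\mathrm{err}(\hat B)-\mathrm{err}(B),\qquad \mathcal L=H(A\mid\hat B)-H(A\mid B).$$

The second is the expected Kullback–Leibler divergence between the original and the discretized class posteriors.

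**Example 1.1.** Take two equally likely classes. Each attribute reveals the class with probability $1/n$ and otherwise takes a neutral value. Collapsing an attribute to one block loses only $(\ln2)/n$ of its information about the class. Yet collapsing all attributes raises the error from $\frac12(1-1/n)^n<0.19$ to $\frac12$.

The closest earlier results come from information theory, where the same model is studied as decentralized detection [7]. For a single attribute, Kartowsky and Tal [8] showed that $k$ blocks suffice for an information loss of $O(k^{-2/(m-1)})$, matching a lower bound of Tal [9]. Summing over the attributes gives $\mathcal L\le\varepsilon$ with $O((n/\varepsilon)^{(m-1)/2})$ blocks.

Bhatt, Nazer, Ordentlich and Polyanskiy [10] studied how to retain a fixed fraction of a small mutual information $I$. They showed that $\Theta(\log(1/I))$ blocks are needed in the worst case for two classes, and that $O(\log^{m-1}(1/I))$ suffice in general. Pensia, Jog and Loh [11] obtained corresponding two-class bounds for other divergences. From these they determined, up to a constant factor, the worst-case number of identically distributed quantized observations needed for a test.

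Here the attributes are fixed and may all have different distributions, and we bound the additive loss of the combined classifier. The bounds are sharp in both $n$ and $\varepsilon$. We take from [10,11] the use of dyadic scales and of hard distributions that carry equal information on each scale. Our upper bound adds two ideas. Pairs of classes with comparable densities can share one scale, which leaves at most $\lfloor m/2\rfloor$ scales to record. Also, the remaining attributes randomize the decision threshold faced by any one attribute, which keeps the $n$ separate losses from accumulating.

## 2. The optimal number of blocks

Define

$$K(n,\varepsilon)=\Lambda\,\varepsilon^{-(m-1)/2}+\Lambda^{\lfloor m/2\rfloor}\,\varepsilon^{-\lceil m/2\rceil/2}.$$

**Theorem 2.1.** *Let $0<\varepsilon\le1$. Every naïve Bayes model has a discretization with at most $C\,K(n,\varepsilon)$ blocks per attribute such that $\mathcal E\le\varepsilon$ and $\mathcal L\le\varepsilon$. The partition $\pi_i$ depends only on $n$, $\varepsilon$ and the class-conditional distributions of $B_i$. In particular, the same discretization works for all priors.*

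**Proof.** The algorithm is given in Section 3 and analyzed in Appendix A.1. □

The next theorem shows that optimizing all partitions together does not improve the worst case.

**Theorem 2.2.** *There is $\varepsilon_0>0$, depending only on $m$, with the following property. For all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$ there is a naïve Bayes model with equal priors in which every discretization with at most $c\,K(n,\varepsilon)$ blocks per attribute has $\mathcal E>\varepsilon$. The same statement holds for $\mathcal L$.*

**Proof.** See Appendix A.2. □

Thus, at a fixed small $\varepsilon$, the worst case requires $\lfloor m/2\rfloor\log_2\log_2n+O(1)$ bits per attribute. Table 1 lists the first cases. A second logarithmic factor appears at four classes.

**Table 1.** Order of the worst-case number of blocks per attribute

| Classes | Blocks |
|---|---|
| 2 | $\Lambda\varepsilon^{-1/2}$ |
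| 3 | $\Lambda\varepsilon^{-1}$ |
| 4 | $\Lambda\varepsilon^{-3/2}+\Lambda^2\varepsilon^{-1}$ |
| 5 | $\Lambda\varepsilon^{-2}+\Lambda^2\varepsilon^{-3/2}$ |
| 6 | $\Lambda\varepsilon^{-5/2}+\Lambda^3\varepsilon^{-3/2}$ |

If blocks must be intervals, some regularity is necessary, because the classes could alternate arbitrarily often along the line. Call a numerical attribute *$q$-monotone* if its domain splits into at most $q$ intervals on each of which all pairwise likelihood ratios are monotone. For example, Gaussian class-conditional distributions give $q\le\binom m2+1$. An interval may contain either of its endpoints and may be a single point.

**Theorem 2.3.** *Let $0<\varepsilon\le1$. A naïve Bayes model with $q$-monotone attributes can be discretized, one attribute at a time, into at most $Cq\Lambda\varepsilon^{-1/2}$ intervals per attribute so that $\mathcal E,\mathcal L\le\varepsilon$. For sufficiently small $\varepsilon$ (depending only on $m$), some models with $q=1$ have $\mathcal E>\varepsilon$ whenever at most $c\Lambda\varepsilon^{-1/2}$ blocks per attribute are used.*

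**Proof.** See Appendix A.3. □

The exponent $\lfloor m/2\rfloor$ does not appear if one only asks to retain the information of a single attribute.

**Proposition 2.4.** *Let $0<\delta<1$. An attribute whose mutual information with the class is $I\in(0,\frac12]$ has a partition with $O(\log(1/I))$ blocks that retains information at least $(1-\delta)I$. The constant depends only on $m$ and $\delta$.*

**Proof.** See Appendix A.4. □

This also disproves Conjecture 1 of [10] (arXiv version), which predicts that order $\log^{m-1}(1/I)$ blocks are necessary for small $\delta$ and $m\ge3$.

## 3. Discretization algorithm and comparison with entropy criteria

Fix one attribute, with class-conditional distributions $P_y$ and densities $p_y$ relative to a common measure. Fix also an integer $r\ge2$, the *resolution*. For a pair of classes $a=(y,z)$, $y<z$, put

$$\ell_a=\ln(p_y/p_z),\qquad \mu_a=(P_y+P_z)/2.$$

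Infinite values are allowed. On the $\mu_a$-null set where both densities vanish, let $\ell_a=+\infty$.

For $1\le j<\Lambda$ define

$$I_{a,j}=\{t:\ \mu_a(-1\le\ell_a\le t)\ge2^{-j}\ \text{ and }\ \mu_a(t\le\ell_a\le1)\ge2^{-j}\},$$

and let $I_{a,\Lambda}=[-1,1]$. These are closed, possibly empty, subintervals of $[-1,1]$ that increase with $j$. The pair $a$ is *near* at a value $x$ if $|\ell_a(x)|\le1$. In that case, $j_a(x)$ is the least $j$ with $\ell_a(x)\in I_{a,j}$.

Let $U=\lceil4\ln r\rceil$. Divide the extended line into *bands*: the band $[-1,1]$ of index $0$, the bands $\pm(v,v+1]$ of index $v$ for $1\le v<U$, and two outer bands $\pm(U,\infty]$.

Let $\Gamma(x)$ be the graph on the classes whose edges are the pairs with $|\ell_a(x)|\le U$. Let $u(x)$ be the least positive integer bounding $|\ell_a(x)|$ on all these edges. The *level* of a near pair $a$ is

$$J_a(x)=\max\Big\{j_a(x),\ \max_b j_b(x)-2m\,u(x)\Big\},\tag{1}$$

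where $b$ ranges over the near pairs in the same component of $\Gamma(x)$ as $a$. Formula (1) makes the levels within a component almost equal. At most $\lfloor m/2\rfloor$ components contain a pair, which explains the exponent in Theorem 2.1.

**Input:** The distributions $P_1,\dots,P_m$ of one attribute, and the integers $n$ and $r$.

**Output:** A partition of the domain of the attribute.

**Method:**

1. Put two values in the same *region* if each $\ell_a$ lies in the same band at both, and each near pair has the same level at both.
2. For each region $M$ and each edge $a$ of its graph:
   - let the *window* $W$ be $I_{a,J_a}$ if $a$ is near, and the closure of its band otherwise;
   - let $r_a=\lceil re^{-v/4}\rceil$, where $v$ is the index of the band;
   - take as *thresholds* $r_a+1$ equally spaced points of $W$, including its endpoints, and the $r_a$-quantiles of $\ell_a$ under $\mu_a$ restricted to $M$.
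3. Split each region according to the signs ($-$, $0$ or $+$) of $\ell_a(x)-t$, over all its edges $a$ and their thresholds $t$.

Quantiles are omitted if $\mu_a(M)=0$. Each edge receives at most $2r_a$ thresholds. Every *gap* $O$, meaning an open interval between consecutive thresholds, satisfies

$$|O|\le|W|/r_a,\qquad \mu_a(M\cap\{\ell_a\in O\})\le\mu_a(M)/r_a.\tag{2}$$

Step 2 therefore combines equal-width and equal-frequency binning on the scale of log-likelihood ratios. An analogous device is classical in the polygonal approximation of convex curves [12].

We now compare this algorithm with entropy-based methods. For a probability vector $\eta$ let

$$\mathscr H_\beta(\eta)=\frac{1-\sum_y\eta_y^\beta}{1-2^{1-\beta}},$$

defined at $\beta=1$ by continuity. Suppose that the blocks $Q$ of an interval partition $\pi$ have probabilities $\Pr(Q)$ and class distributions $\eta^Q$, and let $\kappa_A$ be the class partition. Consider the criteria

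$$\sum_Q\Pr(Q)\,\mathscr H_\beta(\eta^Q),\qquad \sum_Q\Pr(Q)^\beta\,\mathscr H_\beta(\eta^Q),\tag{3}$$

$$d_\beta(\kappa_A,\pi)=2\mathscr H_\beta(\kappa_A\wedge\pi)-\mathscr H_\beta(\kappa_A)-\mathscr H_\beta(\pi).\tag{4}$$

Here $\wedge$ denotes common refinement, and the entropy of a partition is that of its block probabilities. The first criterion includes Shannon's conditional entropy and the Gini index. The other two are the conditional entropy and the metric used in [4]. All are evaluated on the true distribution.

Given a budget of cutpoints, a criterion may be minimized exactly or *greedily*. The greedy method repeatedly adds the cutpoint that gives the largest decrease, until the budget is spent or no decrease is possible.

**Theorem 3.1.** *For every sufficiently large $n$ there is a three-class naïve Bayes model with $n$ identically distributed $3$-monotone attributes that has the following property. Suppose each attribute is discretized by exact or greedy minimization of one of these criteria, with any $\beta\in[1,2]$ and a budget of at most $cn^{1/3}$ cutpoints. Then $\mathcal E\ge1/32$. For $d_\beta$ the conclusion holds with every budget.*

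**Proof.** See Appendix A.5. □

The constant does not depend on $\beta$, so tuning $\beta$ within $[1,2]$ does not help. On the same model, Theorem 2.3 achieves any fixed accuracy with $O(\log n)$ intervals.

## 4. Conclusions and open problems

For naïve Bayes models with a fixed number of classes, separate discretization of the attributes is optimal in the worst case, up to a constant factor in the number of blocks. Entropy criteria can require exponentially more cutpoints than necessary. They may keep refining a distinction that the other attributes already settle, while discarding weak evidence about another pair of classes.

The upper bound on $\mathcal E$ is stable under estimation. If the algorithm is applied to a naïve Bayes model within total variation distance $\tau$ of the true joint distribution, the resulting classifier has excess error at most $\varepsilon+2\tau$. Indeed, the error of every fixed classifier differs by at most $\tau$ between the two distributions. Theorem 2.1 also covers missing values treated as an additional symbol, provided that conditional independence is retained.

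We have not determined the optimal sample size or tested the algorithm experimentally. Our constants grow rapidly with $m$, and their true dependence on the number of classes remains open.

## Appendix A. Proofs of Theorems

### A.1. Proof of Theorem 2.1

**Lemma A.1.** *The algorithm produces at most $C\max_{1\le g\le\lfloor m/2\rfloor}\Lambda^gr^{m-g}$ blocks.*

**Proof.** A finite family of hyperplanes has at most $\sum_S2^{|S|}$ sign patterns, where $S$ ranges over the subfamilies with linearly independent normals. This follows by induction, since a new hyperplane adds at most two patterns for each pattern of the family induced on it.

The graph $\Gamma$ and the number $u$ are constant on a region $M$. The blocks of $M$ are sign patterns of the vector $(\ln p_y(x))_y$, with isolated classes omitted, relative to hyperplanes $X_y-X_z=t$. Independent normals correspond to forests of $\Gamma$. Hence $M$ has at most $C\max_F\prod_{a\in F}r_a$ blocks, where $F$ ranges over maximal forests.

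Let $\Gamma$ have $\gamma$ components, so that $F$ has $m-\gamma$ edges. Since $v<4\ln r$ and $v\ge|\ell_a|-1$, we have $r_a\le Cre^{-|\ell_a|/4}$. The ends of every edge of $\Gamma$ are joined by a path in $F$, so $\sum_{a\in F}|\ell_a|\ge u-1$. Thus $M$ has at most $Cr^{m-\gamma}e^{-u/4}$ blocks.

Now fix $\Gamma$ and $u$, and let $g\le\min(\gamma,m/2)$ be the number of components with at least two classes. Each pair has at most $Cu$ possible bands. By (1), the levels within a component lie within $2mu$ of their maximum, which has at most $\Lambda$ possible values. There are therefore at most $Cu^{m^2}\Lambda^g$ regions with these data. Summing over $\Gamma$ and $u$ proves the lemma, because $\gamma\ge\max(g,1)$ and $\sum_uu^{m^2}e^{-u/4}<\infty$. □

Fix a pair of classes and drop its subscript. Write $P,P'$ and $p,p'$ for the two distributions and their densities. For a partition $\pi$ and $t\in\mathbb R$, set

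$$\Delta(t)=\sum_{Q\in\pi}\min\{e^{-t/2}P(Q),e^{t/2}P'(Q)\}-\int\min\{e^{-t/2}p,e^{t/2}p'\}.$$

With $D=e^{-t/2}p-e^{t/2}p'$, the contribution of a block $Q$ is

$$\min\Big\{\int_QD_+,\ \int_QD_-\Big\}.\tag{5}$$

It vanishes unless $\ell$ takes values on both sides of $t$ in $Q$.

Let $\hat\ell$ equal $\ln(P(Q)/P'(Q))$ on $Q$, ignoring $\mu$-null blocks. If $\ell$ lies in an interval throughout $Q$, then so does $\hat\ell$. Finally, let $f=\mu(|\ell|>1)$ and let $s_j$ be the length of $I_j$, with $s_j=0$ if $I_j$ is empty.

**Lemma A.2.** *There is $r_0=r_0(m)$ such that, for $r\ge r_0$, every finite partition refining the output of the algorithm satisfies the following for every pair.*

*(i) For all $t$,*

$$\Delta(t)\le\frac C{r^2}\Big(f+\frac1n+\sum_{j<\Lambda}2^{-j}s_j\mathbf 1[t\in I_j]\Big).$$

*(ii) We have $\mu(|\hat\ell|>1)=f$. If $j<\Lambda$ and $I_j=[t^-,t^+]$ is nonempty, then $\mu(-1\le\hat\ell\le t^-)$ and $\mu(t^+\le\hat\ell\le1)$ are both at least $2^{-j-1}$.*

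**Proof.** We first bound the mass of the high levels. The definition of $I_{a,j-1}$ gives $\mu_a(a\text{ near},\,j_a\ge j)\le4\cdot2^{-j}$, and this bound is trivial for $j=1$ or $j>\Lambda$. Where $a$ and $b$ lie in one component and $u(x)=u$, the density of $\mu_a$ is at most $e^{mu}$ times that of $\mu_b$. Hence (1) gives

$$\mu_a(a\text{ near},\,J_a\ge j)\le4\cdot2^{-j}+\sum_b\sum_{u\ge1}e^{mu}\,4\cdot2^{-j-2mu}\le C2^{-j}.\tag{6}$$

(i) Consider a region $M$ in which the pair is an edge. Its blocks contribute only if $t$ lies in a gap $O$, and the contributing blocks then lie in $\{\ell\in O\}$. On that set $|\ell-t|\le1$, so

$$|D|=2\sqrt{pp'}\,\sinh\frac{|\ell-t|}2\le2|O|\,e^{-v/2}(p+p').$$

By (2), the region contributes at most

$$4|W|e^{-v/2}\mu(M)/r_a^2\le4|W|\mu(M)/r^2,$$

and it contributes nothing if $t\notin W$.

A region with $\ell>U$ contributes only if $t>U$. Its contribution is then at most $e^{-t/2}P(M)\le2\mu(M)/r^2$. The case $\ell<-U$ is symmetric.

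The regions in which the pair is not near thus contribute at most $4f/r^2$ in total. For the others, sum by levels and use (6). Level $\Lambda$ gives the term $1/n$.

(ii) No block meets two bands, which proves the first assertion. The set $\{t^+\le\ell\le1\}$ has mass at least $2^{-j}$. At a point of this set we also have $t^+\le\hat\ell\le1$, unless its block contains a point with $\ell<t^+$. In that case the values of $\ell$ on the block lie in a gap containing $t^+$.

No such gap exists at a level at most $j$, because the window is then contained in $I_j$. By (2) and (6), the exceptional blocks at higher levels have total mass at most $C2^{-j}/r$. This is at most $2^{-j-1}$ for $r\ge r_0$. The argument for $t^-$ is the same. □

We use Esseen's inequality [13] in the following form. Let $S_h$ be finitely many independent real random variables, with independent copies $S_h'$. For every interval $I$ of length $\lambda>0$,

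$$\Pr\Big(\sum_hS_h\in I\Big)\le C_0\,\lambda\Big(\sum_h\mathbb E\min\{|S_h-S_h'|,\lambda\}^2\Big)^{-1/2},\tag{7}$$

where $C_0$ is an absolute constant.

We also use an elementary fact. If $Z\ge0$ and $\Pr(Z\ge z_j)\ge\theta2^{-j}$ for each $j$, then

$$\mathbb EZ\ge\frac\theta2\sum_j2^{-j}z_j.\tag{8}$$

To see this, integrate the decreasing rearrangement of $Z$ over the intervals $(\theta2^{-j-1},\theta2^{-j})$.

**Lemma A.3.** *If (i) and (ii) hold for every attribute and every pair, then $\mathcal E,\mathcal L\le C/r^2$.*

**Proof.** Fix a pair. Let $\Delta_i,f_i,I_{i,j},s_{i,j}$ refer to attribute $i$, and let $\Delta^*$ be the function $\Delta$ of the whole vector $B$ under the product partition. Sums over $j$ below are over $1\le j<\Lambda$. We first show that

$$\sup_t\Delta^*(t)\le C/r^2.\tag{9}$$

Discretize the attributes one after another. At step $i$, let $p^{(h)},p'^{(h)}$ be the current densities of attribute $h\ne i$, whether it has been discretized or not. Property (ii) holds in either case, with $\hat\ell=\ell$ for an undiscretized attribute. Put

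$$\rho_h=\int\sqrt{p^{(h)}p'^{(h)}},\qquad \rho=\prod_{h\ne i}\rho_h.$$

If $\rho=0$, the step contributes nothing to $\Delta^*$. Otherwise let the $S_h$ be independent, with $S_h$ distributed as $\ln(p^{(h)}/p'^{(h)})$ under the density $\sqrt{p^{(h)}p'^{(h)}}/\rho_h$. Let $S=\sum_{h\ne i}S_h$. Factoring $\prod_{h\ne i}\sqrt{p^{(h)}p'^{(h)}}$ out of the minima shows that step $i$ contributes exactly

$$\rho\;\mathbb E\,\Delta_i(t-S).\tag{10}$$

*The factor $\rho$.* By (ii) and (8), for attribute $h$,

$$1-\rho_h=\int\Big(1-\frac1{\cosh(\hat\ell/2)}\Big)d\mu\ \ge\ c\int\min\{\hat\ell^2,1\}\,d\mu\ \ge\ c\Big(f_h+\sum_j2^{-j}s_{h,j}^2\Big).$$

The last parenthesis is at most $5$. Let $T$ be its sum over all $n$ attributes. Then $\rho\le Ce^{-cT}$ at every step.

*The spread of $S$.* Where $|\hat\ell|\le1$, the density defining $S_h$ is at least half that of $\mu$. By (ii), $S_h$ lies at or beyond each given endpoint of a nonempty $I_{h,j}$ with probability at least $2^{-j-2}$. Conditioning on $S_h'$ gives

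$$\Pr(|S_h-S_h'|\ge s_{h,j}/2)\ge2^{-j-2}.$$

By (8),

$$\mathbb E\min\{|S_h-S_h'|,\lambda\}^2\ge c\sum_{j:\,s_{h,j}\le\lambda}2^{-j}s_{h,j}^2.$$

Let $V(\lambda)$ be the total of the last sum over all $n$ attributes. Attribute $i$ contributes at most $\lambda^2$ to it. For every interval $I$ of length $\lambda$ we obtain

$$\Pr(S\in I)\le C\lambda/\sqrt{V(\lambda)}.\tag{11}$$

This follows from (7) if $V(\lambda)\ge2\lambda^2$, and is trivial otherwise.

*Summation.* Combining (i), (10) and (11) gives

$$\Delta^*(t)\le\frac{Ce^{-cT}}{r^2}\Big(T+1+\sum_{i,j:\,s_{i,j}>0}\frac{2^{-j}s_{i,j}^2}{\sqrt{V(s_{i,j})}}\Big).$$

Order the terms of the sum by increasing $s_{i,j}$, and call their numerators $b_1,b_2,\dots$. The sum is at most

$$\sum_l\frac{b_l}{\sqrt{b_1+\dots+b_l}}\le2\Big(\sum_lb_l\Big)^{1/2}\le2\sqrt T.$$

Since $e^{-cT}(T+1+2\sqrt T)$ is bounded, (9) follows.

*Classification error.* Let $x_y$ be $w_y$ times the joint density of $B$ in class $y$, omitting classes of prior zero. A product block $Q$ on which the discretized classifier chooses $z$ contributes to $\mathcal E$ the amount

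$$\int_Q(\max_yx_y-x_z)\le\sum_{y\ne z}\int_Q(x_y-x_z)_+.$$

Since $\int_Q(x_y-x_z)\le0$, each term on the right equals $\sqrt{w_yw_z}$ times the contribution (5) for that pair. The relevant $t$ is the logarithm of the ratio of the two priors and does not depend on $Q$. Summing over blocks and applying (9) gives $\mathcal E\le C/r^2$.

*Entropy.* Put $\mathsf h(x)=\sum_yx_y\ln(\|x\|_1/x_y)$, so that

$$\mathcal L=\sum_Q\Big[\mathsf h\Big(\int_Qx\Big)-\int_Q\mathsf h(x)\Big].$$

The second derivative of $-\mathsf h$ in direction $\zeta$ is

$$\sum_{y<z}\frac{x_yx_z}{\|x\|_1}\Big(\frac{\zeta_y}{x_y}-\frac{\zeta_z}{x_z}\Big)^2.\tag{12}$$

As $x_y+x_z\le\|x\|_1$, the function $\sum_{y<z}\mathsf h(x_y,x_z)-\mathsf h(x)$ is concave. It is also continuous on the nonnegative orthant and homogeneous of degree one. By Jensen's inequality, $\mathcal L$ is at most the sum of the corresponding losses for the functions $\mathsf h(x_y,x_z)$.

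Direct integration gives the following standard representation (cf. [14]):

$$\mathsf h(x_y,x_z)=\int_{\mathbb R}\min\{e^{-t/2}x_y,e^{t/2}x_z\}\,\frac{dt}{2\cosh(t/2)}.$$

The weight is integrable, so each pairwise loss is at most $C\sqrt{w_yw_z}\sup_t\Delta^*(t)$. Now apply (9). □

To prove Theorem 2.1, take $r=\max\{r_0,\lceil\sqrt{C/\varepsilon}\,\rceil\}$. Lemmas A.2 and A.3 bound both losses by $\varepsilon$. The maximum in Lemma A.1 is attained at $g=1$ or $g=\lfloor m/2\rfloor$, which gives at most $CK(n,\varepsilon)$ blocks. □

### A.2. Proof of Theorem 2.2

Fix $1\le g\le\lfloor m/2\rfloor$. It suffices to construct a model in which at most $c\Lambda^g\varepsilon^{-(m-g)/2}$ blocks per attribute force a loss greater than $\varepsilon$. Give the classes equal priors and divide them into groups $G_1,\dots,G_g$, each of size at least two. Unmarked norms are Euclidean.

*The first attribute.* For the loss $\mathcal L$, let $B_1$ reveal the group of the class, and put $\Psi=-\mathsf h$.

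For the loss $\mathcal E$, let $B_1$ reveal the group $G_\alpha$ together with a vector $X\in(0,\infty)^{G_\alpha}$. Under a reference law, the coordinates of $X$ are independent with distribution function $e^{-1/t^2}$. In class $y$, its density relative to this law is $X_y/\mathbb EX_y$. For $x\ge0$, the variable $\max_yx_yX_y$ has the same reference law as $\|x\|$ times one coordinate. Hence

$$\mathbb E\max_y\frac{x_yX_y}{\mathbb EX_y}=\|x\|.$$

In this case put $\Psi(x)=\|x\|$.

Leaving $B_1$ undiscretized can only reduce either loss. With $B_1$ undiscretized, the loss is the decrease of

$$\frac1m\sum_\alpha\int\Psi\big((x_y)_{y\in G_\alpha}\big),\tag{13}$$

where $x_y$ now denotes the joint density of the other attributes in class $y$.

*The other attributes.* Put $\Lambda'=\lceil\Lambda/2\rceil$ and $\sigma^2=1/(100n\Lambda')$. Each of $B_2,\dots,B_n$ has values $(j_\alpha,\xi_\alpha)_{\alpha\le g}$, where $1\le j_\alpha\le\Lambda'$ is an integer and

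$$\xi_\alpha\in\Big\{\xi\in\mathbb R^{G_\alpha}:\ \sum_y\xi_y=0,\ \ \tfrac12\le\|\xi\|\le1\Big\}.$$

Let $\nu$ be the product of the uniform distributions on these sets. Let $\nu_\alpha$ have density $\theta\Lambda'4^{-j_\alpha}$ relative to $\nu$, where $\theta\in[3,4]$ is the normalizing constant. Put $Z_\alpha=\sigma2^{j_\alpha}\xi_\alpha$. Since $4^{\Lambda'}\le4n$,

$$\|Z_\alpha\|\le\tfrac15,\qquad \mathbb E_{\nu_\alpha}Z_\alpha=0,\qquad \mathbb E_{\nu_\alpha}\|Z_\alpha\|^2\le\frac1{25n}.$$

In class $y\in G_\alpha$, give the attribute the density $1+Z_{\alpha,y}$ relative to $\nu_\alpha$. Discretization replaces $Z_\alpha$ by its $\nu_\alpha$-average $\hat Z_\alpha$ on each block.

*The loss at one step.* Discretize $B_2,\dots,B_n$ in succession, and consider one step and one group. Before the step, the integral in (13) is $\mathbb E\,\Psi(\Xi\circ(1+Z_\alpha))$, where $\circ$ is the coordinatewise product and the attributes are independent with law $\nu_\alpha$. The vector $\Xi$ is the product of the current density vectors of the other $n-2$ attributes. Averaging does not increase variance, so

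$$\mathbb E\|\Xi-1\|^2\le e^{1/25}-1<\tfrac18.$$

Thus all coordinates of $\Xi$ lie in $[\frac12,\frac32]$ with probability at least $\frac12$.

The second derivative of $\|x\|$ has the form (12), with coefficients $x_y^2x_z^2/\|x\|^3$. For either choice of $\Psi$, for such $\Xi$, and for $\|Z\|\le\frac15$, the second derivative of $Z\mapsto\Psi(\Xi\circ(1+Z))$ in direction $\zeta$ is therefore at least

$$c\sum_{y<z}\Big(\frac{\zeta_y}{1+Z_y}-\frac{\zeta_z}{1+Z_z}\Big)^2.$$

If $\sum_y\zeta_y=0$, zero lies between the least and the greatest of these ratios, so the expression is at least $c\|\zeta\|^2$. The function is thus strongly convex on the sum-zero vectors of norm at most $\frac15$. For all other $\Xi$ it is still convex. Applying Jensen's inequality on each block, we find that the step decreases (13) by at least

$$c\sum_\alpha\mathbb E_{\nu_\alpha}\|Z_\alpha-\hat Z_\alpha\|^2
=c\,\theta\Lambda'\sigma^2\;\mathbb E_\nu\sum_\alpha\big\|\xi_\alpha-2^{-j_\alpha}\hat Z_\alpha/\sigma\big\|^2.\tag{14}$$

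*A volume bound.* Let $0<\delta\le\frac14$. Call a value *accurate* if all $g$ norms on the right of (14) are at most $\delta$. Within one block, each $\hat Z_\alpha$ is constant. Accuracy forces

$$2^{-j_\alpha}\|\hat Z_\alpha\|/\sigma\in[\tfrac14,\tfrac54],$$

which permits at most three values of $j_\alpha$. For each of them, $\xi_\alpha$ lies in a fixed ball of radius $\delta$ and dimension $|G_\alpha|-1$. The accurate values in one block therefore have $\nu$-measure at most $C\delta^{m-g}/\Lambda^g$.

If there are at most $c\Lambda^g\delta^{-(m-g)}$ blocks, the inaccurate values have measure at least $\frac12$. Then (14) is at least $c\delta^2/n$. Summing over the $n-1$ steps gives a loss of at least $c_1\delta^2$, where $c_1>0$ depends only on $m$. Take $\delta=\sqrt{2\varepsilon/c_1}$, which is admissible for $\varepsilon\le c_1/32$. □

### A.3. Proof of Theorem 2.3

For each attribute, run the two-class algorithm separately on every pair $a$. By Lemma A.1 this gives at most $C\Lambda r$ blocks. With two classes, $J_a=j_a$, so each block is the inverse image under $\ell_a$ of a union of at most two intervals. It is therefore a union of at most $2q$ intervals of the domain.

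Split the blocks into these intervals and take the common refinement over all pairs. The result has at most $Cq\Lambda r$ intervals. Lemma A.2 applies to it for each pair, and Lemma A.3 gives $\mathcal E,\mathcal L\le C/r^2$. Choose $r$ as in Appendix A.1.

For the lower bound, take the two-class model of Appendix A.2 and replace each attribute by its likelihood ratio. The new attributes are $1$-monotone, the Bayes error is unchanged, and every partition of a new attribute induces a partition of the old one. For $m>2$, add copies of the first class and keep the priors equal. This multiplies $\mathcal E$ by $2/m$. □

### A.4. Proof of Proposition 2.4

Omit classes of prior zero, and let $\eta_y$ be the posterior probability of class $y$. The function

$$\phi_y(t)=t\ln(t/w_y)-t+w_y$$

is nonnegative and monotone on each side of $w_y$, and $I=\sum_y\mathbb E\phi_y(\eta_y)$. Discretization replaces $\eta_y$ in this formula by its block average.

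Put $\tau=\delta/(3m)$. Since $\mathbb E\phi_y(\eta_y)\le w_y\ln(1/w_y)\le\sqrt{w_y}$, ignoring the classes with $\sqrt{w_y}<\tau I$ costs at most $m\tau I$. Let $\phi=\max_y\phi_y(\eta_y)$ over the remaining classes. Then $\mathbb E\phi\le I$ and $\phi\le1+2\ln(1/(\tau I))$.

Make $\{\phi<\tau I\}$ one block, at a further cost of at most $m\tau I$. Group the other values by $j=\lfloor\log_2\phi\rfloor$ and, for each remaining class, by the sign of $\eta_y-w_y$ and the integer $\lfloor\phi_y(\eta_y)/(\tau2^j)\rfloor$. This gives $O(\log(1/I))$ blocks.

On each such block, these data confine $\eta_y$ to an interval, which also contains its block average. Averaging therefore lowers $\phi_y$ by at most $\tau2^j\le\tau\phi$. The total loss is at most $3m\tau I=\delta I$. □

### A.5. Proof of Theorem 3.1

Take the priors $(\frac1{16},\frac1{16},\frac78)$ and put $\tau=48/n$. Let $\chi$ equal $1$ on $[0,\tau/2)$, $-1$ on $[\tau/2,\tau)$, and $0$ on $[\tau,1]$. Every attribute has the densities

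$$p_1(x)=\tfrac12+x+\tfrac14\chi(x),\qquad p_2(x)=\tfrac12+x-\tfrac14\chi(x),\qquad p_3(x)=1$$

on $[0,1]$. It is $3$-monotone.

We have $\int\sqrt{p_1p_2}\le1-\tau/48=1-1/n$. For large $n$, the integrals $\int\sqrt{p_1p_3}$ and $\int\sqrt{p_2p_3}$ are bounded away from $1$. Consequently,

$$\mathrm{err}(B)\le\sum_{y<z}\sqrt{w_yw_z}\Big(\int\sqrt{p_yp_z}\Big)^n\le\frac1{16e}+o(1)<\frac1{32}.$$

If no attribute has a cutpoint in $(0,\tau)$, classes 1 and 2 have identical discretized distributions, so $\mathrm{err}(\hat B)\ge\frac1{16}$. It remains to show that no criterion selects such a cutpoint.

On an interval with midpoint $x$, class 3 has proportion $14/(15+2x)\ge14/17$. The other two proportions are bounded below by an absolute constant, and the probability of the interval is comparable to its length.

*The metric.* Put

$$\psi(s,t)=(s+t)^\beta\,\mathscr H_\beta\Big(\frac s{s+t},\frac t{s+t}\Big).$$

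This function is positive for $s,t>0$, increasing in each argument, and homogeneous of degree $\beta$. Splitting a block into parts of probabilities $s,t$ increases $\mathscr H_\beta(\pi)$ by $\psi(s,t)$. Counting class 3 alone, it increases $\mathscr H_\beta(\kappa_A\wedge\pi)$ by at least $(14/17)^\beta\psi(s,t)$. Since $2(14/17)^2>1$, every cut increases (4). Neither exact nor greedy minimization makes a cut.

*The criteria (3).* All constants below are uniform in $\beta\in[1,2]$. Consider halving an interval of length $\lambda$. The class distributions of the halves differ by at least $c\lambda$. The Hessian of $-\mathscr H_\beta$ is diagonal, with entries

$$\frac{\beta(\beta-1)}{1-2^{1-\beta}}\,\eta_y^{\beta-2}\ge1.$$

Hence the first criterion decreases by an amount $R\ge c\lambda^3$.

If the halves have probabilities $s,t$ and entropies $H_1,H_2\ge c$, the second criterion decreases by

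$$(s+t)^{\beta-1}R+\big((s+t)^{\beta-1}-s^{\beta-1}\big)sH_1+\big((s+t)^{\beta-1}-t^{\beta-1}\big)tH_2.$$

This is at least $c\lambda^{\beta-1}\big(\lambda^3+(\beta-1)\lambda\big)$. If $\beta-1\ge\lambda$, the second term gives at least $c\lambda^3$. Otherwise $\lambda^{\beta-1}\ge\lambda^\lambda\ge\frac12$, and the first term does. So whenever fewer than $k$ cutpoints are present, some new cutpoint decreases either criterion by at least $ck^{-3}$.

In either criterion, a block's term is a nonnegative function of its three class masses. This function has bounded gradient on the convex set where the total mass is at most $1$ and the class proportions satisfy the lower bounds above. A cutpoint in $(0,\tau)$ separates a left part of probability at most $C\tau$. Adding it therefore decreases the criterion by at most $C\tau$, and removing it increases the criterion by at most $C\tau$.

For a budget $k\le c'n^{1/3}$ with $c'$ sufficiently small, we have $ck^{-3}>C\tau$. The greedy method then never selects a cutpoint in $(0,\tau)$. An exact minimizer contains none either, since removing it and halving the longest remaining interval would lower the criterion. □
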